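# Almost-Linear Sparsifiers for the Bias-Variance Tradeoff of Graph Laplacian Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Laplacian regularizer (GLR) is often run on a spectral sparsifier of the graph. However, spectral approximation can raise its optimally tuned mean squared error by a factor of order $\sqrt n$ on $n$ nodes. We prove that every graph with polynomially bounded weight ratio has a random reweighted subgraph with $n^{1+o(1)}/\varepsilon^2$ edges that reproduces the whole bias-variance tradeoff under white noise, to relative accuracy $\varepsilon$. The subgraph is drawn without knowledge of the signal, the noise level or the regularization parameter. Its Laplacian satisfies $\mathbb E(L'-L)^2\preceq\varepsilon^2L^2$. For unweighted regular graphs, one fixed subgraph of this size serves all signals and all noise covariances. Independent edge sampling can require $\Omega(n^{5/3})$ edges, and no distribution over subgraphs can achieve $o(n\log n)$ in general. The main tool is an entropy inequality for vector-valued functions on an arbitrary Markov chain.

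**Index Terms:** graph signal processing, mean squared error analysis, graph sparsification, spectral graph theory

## I. Introduction

Smoothing with the graph Laplacian regularizer (GLR) is a basic operation in graph signal processing and semi-supervised learning [1]. Chen and Liu [2] studied how its bias and variance depend on the regularization parameter and on the Laplacian spectrum. This paper asks how many edges of the graph are needed to realize that tradeoff.

The standard way to remove edges is spectral sparsification [3]–[5]. It gives a reweighted subgraph with $O(n/\eta^2)$ edges whose Laplacian $L'$ satisfies
$$(1-\eta)L\preceq L'\preceq(1+\eta)L.\tag{1}$$
The closest work to ours is that of Sadhanala, Wang and Tibshirani [6] and Calandriello et al. [7]. They bound the squared change in the GLR output in terms of the value of the penalty. For a unit eigenvector with eigenvalue $\lambda$ and a parameter $\alpha\ll1/\lambda$, the penalty has order $\alpha\lambda$, while the squared bias has order $(\alpha\lambda)^2$. Such bounds therefore allow the sparsification error to dominate the statistical error on smooth signals. Sec. IV shows that (1) does permit this. Other guarantees concern polynomial filters under (1) [8], the quadratic form of each fixed vector [9], prescribed eigenpairs [10], or given features [11].

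We show that almost linearly many edges preserve the mean squared error (MSE) itself, with relative error, for every signal and along the entire regularization path. We know of no earlier almost-linear bound of this kind for general graphs.

The new ingredient is a local dimension theorem that needs no assumption on expansion, curvature or volume growth. It is inspired by the finite-dimensionality of spaces of harmonic functions under polynomial growth [12], [13], and by the entropy method of [14]. Sparsification by repeated partial coloring is due to Reis and Rothvoss [15], and has been combined with linear constraints, for example in [16]. Our rounding step is the walk of Lovett and Meka [17]. All proofs appear in the supplementary material.

Throughout, $G$ is a connected undirected simple graph with node set $V$, $n\ge16$ nodes, $m$ edges and positive edge weights $W_{uv}$. Its Laplacian is $L=S-W$, where $S$ is the diagonal matrix of weighted degrees. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Set
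$$\kappa=\lambda_n/\lambda_2,\qquad \omega=\exp\sqrt{\log(n\kappa)\,\log\log n}.$$
If the ratio of the largest to the smallest weight is $n^{O(1)}$, then $\kappa=n^{O(1)}$ and $\omega=n^{o(1)}$. Since $\omega\ge\max\{5,\log(n\kappa)\}$, constants and logarithms can be absorbed into powers of $\omega$. The letters $C,c$ denote positive absolute constants, $\delta_v$ is the indicator vector of $v$, and $\|\cdot\|$ is the Euclidean or operator norm.

## II. Bias-Variance Analysis under Sparsification

We use the model of [2]. The observation is $y=x^*+\xi$, where the noise $\xi$ has mean zero and covariance $\Sigma$. For $\alpha>0$, the minimizer of $\|y-x\|^2+\alpha x^TLx$ is $\hat x=Hy$, where
$$H=(I+\alpha L)^{-1},\qquad Q=I-H=\alpha LH.$$
Its error is described by
$$\mathrm{Bias}(\alpha)=\|Qx^*\|,\qquad \mathrm{Var}(\alpha)=\mathrm{tr}(H^2\Sigma),\qquad \mathrm{MSE}(\alpha)=\mathrm{Bias}(\alpha)^2+\mathrm{Var}(\alpha).$$
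Primes denote the same quantities for another graph $G'$ on $V$. A random $G'$ is always independent of the data.

With $D=L'-L$, the resolvent identity reads
$$H-H'=\alpha H'DH.\tag{2}$$
Put $w=\alpha Hx^*$. The bias equals $\|Lw\|$, and by (2) it changes by at most $\|Dw\|$. So we need $\|Dw\|\ll\|Lw\|$.

For smooth $w$, the sum $(Lw)(v)=\sum_uW_{uv}(w(v)-w(u))$ is small because its terms cancel, and deleting edges destroys the cancellation. The first theorem shows that large cancelling terms occupy only a few directions at each node, however many signals are considered together. Matrices act on vector-valued functions coordinatewise.

**Theorem 1 (local dimension).** *Let $R\ge2$ and $k\ge1$ be integers with $R^k\ge2\kappa$. For every map $F$ from $V$ to a Euclidean space, there are subspaces $U_v$ of dimension at most $k(R+1)+1$ such that*
$$\sum_{v}\sum_uW_{uv}\,\mathrm{dist}\big(F(v)-F(u),U_v\big)\le2(4\log 2n)^k\sum_v\big\|((L+\lambda_2I)F)(v)\big\|.$$
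*For suitable $R$ and $k$, both the dimension and the factor $2(4\log2n)^k$ are at most $\omega^C$.*

*Proof.* See Appendix A.

The directions in $U_v$ can be preserved exactly by linear constraints on the new weights. What remains is small enough to be rounded at random. This gives the main result.

**Theorem 2 (almost-linear sparsifier).** *For every $\eta\in(0,1/2]$, there is a random reweighted subgraph $G'$ of $G$ that always has at most $n\omega^C/\eta^2$ edges, always satisfies (1), and satisfies*
$$\mathbb E\,(L'-L)^2\preceq\eta^2L^2.\tag{3}$$

*Proof.* See Appendices B and C.

**Corollary 1 (the whole tradeoff).** *Let $\varepsilon\in(0,1]$, and take $G'$ from Theorem 2 with $\eta=\varepsilon/(3+\log\kappa)$. It has $n\omega^{O(1)}/\varepsilon^2$ edges. For every $x^*$ there is a random variable $\zeta=\zeta(G',x^*)\ge0$ with $\mathbb E\zeta^2\le\varepsilon^2$ such that, simultaneously for all $\alpha>0$ and all $\Sigma$,*
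$$\mathbb E_\xi\|\hat x'-\hat x\|^2\le\zeta^2\left(\mathrm{Bias}(\alpha)^2+\|\Sigma\|\,\mathrm{tr}\,H^2\right).\tag{4}$$
*In particular, for all $\alpha>0$ and all $\Sigma=\sigma^2I$,*
$$\left|\sqrt{\mathrm{MSE}'(\alpha)}-\sqrt{\mathrm{MSE}(\alpha)}\right|\le\zeta\sqrt{\mathrm{MSE}(\alpha)}.\tag{5}$$

*Proof.* See Appendix D.

Since $\zeta$ does not depend on $\alpha$, tuning transfers between the two graphs. If $\zeta<1$, a parameter that is optimal for either graph is optimal for the other up to the factor $((1+\zeta)/(1-\zeta))^2$ in MSE. For nonwhite noise, (5) holds with $\zeta$ multiplied by the square root of the condition number of $\Sigma$.

When the degrees are balanced, a fixed subgraph suffices and the noise covariance can be arbitrary.

**Theorem 3 (one subgraph for all signals).** *Suppose that the edge weights lie in $[1,\Lambda]$ and the weighted degrees lie in $[d_{\min},d_{\max}]$. Put $\chi=\Lambda d_{\max}/d_{\min}$. For every $\varepsilon\in(0,1]$, there is a reweighted subgraph with at most $\chi n\omega^C/\varepsilon^2$ edges such that*
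$$(L'-L)^2\preceq(\varepsilon/2)^2L^2.$$
*For all $\alpha$, $x^*$ and $\Sigma$, this subgraph preserves both $\mathrm{Bias}(\alpha)$ and $\sqrt{\mathrm{Var}(\alpha)}$ within a factor $1\pm\varepsilon$, and $\mathbb E\|\hat x'-\hat x\|^2\le\varepsilon^2\,\mathrm{MSE}(\alpha)$.*

*Proof.* See Appendix E.

In particular, every connected unweighted regular graph has a subgraph with $n^{1+o(1)}/\varepsilon^2$ edges that preserves $\|Lx\|$ within a factor $1\pm\varepsilon$ for all $x$.

## III. Applications to Random, Band-Limited, and Multiple-Sampled Signals

We now specialize to the three signal models of [2], with white noise.

**Corollary 2.** *Let $G'$ and $\zeta$ be as in Corollary 1.*

*(a) Multiple-sampled signals. If $y$ is replaced by the average of $T$ independent observations of $x^*$, then (5) holds for all $T$ with the same $G'$ and $\zeta$.*

*(b) Band-limited signals. If $x^*$ lies in the span of the eigenvectors of $L$ with eigenvalue at most $\bar\lambda$, then $\mathrm{Bias}'(\alpha)\le(1+\zeta)\alpha\bar\lambda\|x^*\|$ for all $\alpha$.*

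*(c) Random signals. Let $x^*$ be random, independent of the noise, with finite second moments, and average the MSE over $x^*$. Then some fixed realization of $G'$ satisfies (5) with $\varepsilon$ in place of $\zeta$, for all $\alpha$ and $\sigma$.*

*Proof.* See Appendix F.

By (a), the subgraph need not become denser as samples accumulate. In (b), the bias keeps its order $\alpha\bar\lambda$, and the edge bound does not depend on the dimension of the band. Part (c) needs no relation between the signal covariance and the graph.

## IV. Performance Limits

We evaluate the results on explicit graphs. Call a random graph $G'$ on $V$ *$\varepsilon$-accurate* if
$$\mathbb E\left(\sqrt{\mathrm{MSE}'(\alpha)}-\sqrt{\mathrm{MSE}(\alpha)}\right)^2\le\varepsilon^2\,\mathrm{MSE}(\alpha)$$
for each $x^*$, each $\alpha>0$, and each $\Sigma=\sigma^2I$ with $\sigma\ge0$. The subgraph in Corollary 1 is $\varepsilon$-accurate.

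**Theorem 4.** *Each of (a)–(c) holds for an infinite family of unweighted regular graphs.*

*(a) For every $\eta\in(0,1)$, there are a graph $G'$ satisfying (1), a signal and a white noise level such that*
$$\inf_\alpha\mathrm{MSE}'(\alpha)\ge c\eta^2\sqrt n\,\inf_\alpha\mathrm{MSE}(\alpha).$$

*(b) Keep each edge $e$ independently with an arbitrary probability $p_e>0$, and give it weight $1/p_e$. If the result is $\frac12$-accurate, then $\sum_ep_e\ge cn^{5/3}$.*

*(c) Every $\frac12$-accurate random reweighted subgraph has at least $cn\log n$ edges in expectation.*

*(d) Let $0<\varepsilon\le1/2$ and $d\le\min\{N/6,\sqrt N/(80\varepsilon)\}$. Every deterministic $\varepsilon$-accurate graph for the complete bipartite graph $K_{d,N}$ has at least $dN/10$ edges.*

*Proof.* See Appendix G.

Part (a) shows that retuning cannot repair the loss allowed by (1). Part (b) covers sampling by effective resistances. Part (c) shows that the linear size attainable for (1) is impossible here. In (d), for $d$ of order $\sqrt N/\varepsilon$, the bound has order $\chi n/\varepsilon^2$. So neither the randomness in Theorem 2 nor the factor $\chi$ in Theorem 3 can be removed.

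## V. Conclusion

This paper makes two contributions. First, it proves a local dimension theorem for vector-valued functions on arbitrary graphs. Second, it shows that $n^{1+o(1)}$ edges reproduce the bias-variance tradeoff of GLR to any fixed relative accuracy when the weight ratio is polynomially bounded. These are existence results, and no fast construction is claimed. It remains open to find a nearly linear time sampler, to remove the dependence on $\kappa$, and to close the gap between $\log n$ and $\omega^C$.

## References

[1] D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega and P. Vandergheynst, "The emerging field of signal processing on graphs," *IEEE Signal Process. Mag.*, 2013.

[2] P.-Y. Chen and S. Liu, "Bias-variance tradeoff of graph Laplacian regularizer," arXiv:1706.00544, 2017.

[3] D. A. Spielman and S.-H. Teng, "Spectral sparsification of graphs," *SIAM J. Comput.*, 2011.

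[4] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, 2011.

[5] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[6] V. Sadhanala, Y.-X. Wang and R. J. Tibshirani, "Graph sparsification approaches for Laplacian smoothing," *AISTATS*, 2016.

[7] D. Calandriello, I. Koutis, A. Lazaric and M. Valko, "Improved large-scale graph learning through ridge spectral sparsification," *ICML*, 2018.

[8] S. Krishnagopal, "Spectral graph sparsification preserves representation geometry in graph neural networks," arXiv:2605.01136, 2026.

[9] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang, "Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions," *FOCS*, 2018.

[10] C. Babecki, S. Steinerberger and R. R. Thomas, "Spectrahedral geometry of graph sparsifiers," arXiv:2306.06204, 2023.

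[11] J. Z. Sun, Z. Wang and K. Xu, "Feature-aware edge sampling for approximate one-step Laplacian propagation," arXiv:2611.16169, 2026.

[12] T. H. Colding and W. P. Minicozzi II, "Harmonic functions on manifolds," *Ann. of Math.*, 1997.

[13] B. Kleiner, "A new proof of Gromov's theorem on groups of polynomial growth," *J. Amer. Math. Soc.*, 2010.

[14] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 2015.

[15] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," *SODA*, 2020.

[16] L. C. Lau, R. Wang and H. Zhou, "Spectral sparsification by deterministic discrepancy walk," *SOSA*, 2025.

[17] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 2015.

[18] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

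# Supplementary Material

## Appendix A. Proof of Theorem 1

Write $\mathrm{MI}$ for mutual information and $\mathrm{Ent}$ for Shannon entropy, with natural logarithms.

**Lemma 1.** *Let $Y,Z$ be finitely valued random variables, let $f$ be vector-valued with $\|f\|\le1$, and let $R\ge1$ be an integer. There is a subspace $U$ of dimension at most $R+1$ with*
$$\mathbb E\,\mathrm{dist}\big(\mathbb E[f(Z)\mid Y],U\big)\le3\,\mathrm{MI}(Y;Z)+\frac1{4R}.$$

*Proof.* Let $p,q$ be the marginal laws, and write the joint law as $p(y)q(z)(1+t(y,z))$. Then $\mathrm{MI}(Y;Z)=\mathbb E_{p\otimes q}\psi(t)$, where $\psi(t)=(1+t)\log(1+t)-t$. We have $\psi(t)\ge t^2/3$ on $[-1,1]$ and $\psi(t)\ge t/3$ for $t\ge1$. Put $t_1=t\,\mathbf 1_{t\le1}$, $t_2=t-t_1$ and $s=\mathbb E_{p\otimes q}t_1^2$. Then
$$s+\mathbb E_{p\otimes q}t_2\le3\,\mathrm{MI}(Y;Z).$$
Now decompose
$$\mathbb E[f(Z)\mid Y=y]=\mathbb Ef(Z)+\sum_zq(z)t_1(y,z)f(z)+\sum_zq(z)t_2(y,z)f(z).$$
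The last term has mean norm at most $\mathbb E_{p\otimes q}t_2$.

The kernel $t_1$ defines an operator $L^2(q)\to L^2(p)$ with squared Hilbert–Schmidt norm $s$. Let $\phi_1,\dots,\phi_R$ be its leading right singular functions, padded with zeros if necessary. Let $U$ be spanned by $\mathbb Ef(Z)$ and the vectors $\mathbb E[\phi_i(Z)f(Z)]$. The leading $R$ singular components send $f$ to a $U$-valued function. The remaining operator has norm at most $\sqrt{s/R}$. Applied to each coordinate of $f$, it gives a function with mean squared norm at most $s/R$. The mean norm of this function is at most $\sqrt{s/R}\le s+1/(4R)$. ∎

For a vector-valued function $F$ and a nonnegative measure $\mu$ on a finite set, define
$$\rho_r(F;\mu)=\min_{\dim U\le r}\ \sum_u\mu(u)\,\mathrm{dist}(F(u),U).$$

**Lemma 2.** *Let $(X_t)$ be a Markov chain on $N\ge3$ states with transition matrix $P$. Let $K=4\log N$ and $T=R^k$, with integers $R\ge2$ and $k\ge1$. For every starting state $a$ and every vector-valued $F$,*
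$$\sum_{t=0}^{T-1}\mathbb E_a\,\rho_{k(R+1)}\big(P^{T-1-t}F;\,P(X_t,\cdot)\big)\le K^k\,\mathbb E_a\|F(X_T)\|.$$

*Proof.* First let $k=1$. Put $\varphi=\|F\|$ and $h_t=P^{R-t}\varphi$. Let $f=F/\varphi$, with $f=0$ where $\varphi=0$. If $h_0(a)=0$, both sides vanish. Otherwise, let $\mathbb Q$ be the path law with density $\varphi(X_R)/h_0(a)$. Under $\mathbb Q$ the process is Markov, with transition probabilities $P(v,u)h_{t+1}(u)/h_t(v)$, and
$$\mathbb Q(X_t=v)=\mathbb P_a(X_t=v)\frac{h_t(v)}{h_0(a)},\qquad P^{R-1-t}F(u)=h_{t+1}(u)\,\mathbb E_{\mathbb Q}[f(X_R)\mid X_{t+1}=u].$$
States where the relevant $h$ vanishes contribute zero. Apply Lemma 1 to $(X_{t+1},X_R)$ under $\mathbb Q(\cdot\mid X_t=v)$. Since distance to a subspace is positively homogeneous,
$$\rho_{R+1}\big(P^{R-1-t}F;P(v,\cdot)\big)\le h_t(v)\Big(3\,\mathrm{MI}_{\mathbb Q}(X_{t+1};X_R\mid X_t=v)+\frac1{4R}\Big).$$
The Markov property gives
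$$\mathrm{MI}_{\mathbb Q}(X_{t+1};X_R\mid X_t)=\mathrm{Ent}_{\mathbb Q}(X_R\mid X_t)-\mathrm{Ent}_{\mathbb Q}(X_R\mid X_{t+1}).$$
Average over $v$ and sum over $t$. The entropies telescope, so the total is at most $h_0(a)(3\log N+1/4)\le Kh_0(a)$.

Now let $k\ge2$ and assume the claim for $k-1$. Put $B=R^{k-1}$ and $F_j=P^{B(R-1-j)}F$ for $0\le j<R$. The case $k=1$, applied to $P^B$, gives
$$\sum_{j<R}\mathbb E_a\,\rho_{R+1}\big(F_j;P^B(X_{jB},\cdot)\big)\le K\,\mathbb E_a\|F(X_T)\|.\tag{S1}$$
For each $j$ and each state $b$, let $U_{j,b}$ attain $\rho_{R+1}(F_j;P^B(b,\cdot))$. Let $F_{j,b}$ be the projection of $F_j$ onto $U_{j,b}^\perp$. Every function $P^s(F_j-F_{j,b})$ takes values in $U_{j,b}$. Hence, for all $s$ and $\mu$,
$$\rho_{k(R+1)}(P^sF_j;\mu)\le\rho_{(k-1)(R+1)}(P^sF_{j,b};\mu).$$
The induction hypothesis for $F_{j,b}$, started at $b$, now yields
$$\sum_{t<B}\mathbb E_b\,\rho_{k(R+1)}\big(P^{B-1-t}F_j;P(X_t,\cdot)\big)\le K^{k-1}\,\mathbb E_b\|F_{j,b}(X_B)\|=K^{k-1}\rho_{R+1}\big(F_j;P^B(b,\cdot)\big).$$
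Here $P^{B-1-t}F_j=P^{T-1-(jB+t)}F$. Average over $b=X_{jB}$, sum over $j$, and apply (S1). ∎

*Proof of Theorem 1.* Let $Y=(L+\lambda_2I)F$ and $\theta=1/(2\kappa)$. Add an absorbing copy $\bar v$ of each node $v$. From $v$, the chain moves to $u\ne v$ in $V$ with probability $W_{uv}/(2\lambda_n)$, moves to $\bar v$ with probability $\theta$, and otherwise stays. This is well defined because $L_{vv}\le\lambda_n$. Extend $F$ by $F(\bar v)=Y(v)/\lambda_2$. Then $PF=F$.

Sum Lemma 2 over all starting states in $V$, with $T=R^k$. By symmetry of $W$, the total mass at time $t$ is $(1-\theta)^t$ at each $v$ and $1-(1-\theta)^t$ at each $\bar v$.

The matrix $\lambda_2(L+\lambda_2I)^{-1}$ is doubly stochastic, so $\sum_{v\in V}\|F(v)\|\le\sum_v\|Y(v)\|/\lambda_2$. The summed right side is therefore at most $(4\log2n)^k\sum_v\|Y(v)\|/\lambda_2$.

Since $T\ge1/\theta$, we have $\sum_{t<T}(1-\theta)^t\ge1/(2\theta)$. The summed left side is therefore at least
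$$\frac1{2\lambda_2}\sum_{v\in V}\rho_{k(R+1)}(F;W_{v\cdot}).$$
Adjoining $F(v)$ to the optimal subspace at $v$ proves the inequality. For the last assertion, take $k=\lceil\sqrt{\log(2\kappa)/\log\log n}\,\rceil$ and $R=\lceil(2\kappa)^{1/k}\rceil$. ∎

## Appendix B. Decomposition and Rounding

Let $A=(L+\lambda_2I)^{-1}$. For each orientation $(v,u)$ of an edge, put $c_{vu}=W_{uv}A(\delta_v-\delta_u)$. The next lemma turns Theorem 1 into an operator norm bound.

**Lemma 3.** *There is $\beta=\omega^{O(1)}$ with the following property. Let $\Pi$ be an orthogonal projection of rank $q$ in $\mathbb R^n$. After setting aside at most $m/8$ edges, one can find subspaces $U_v$ of dimension at most $\beta$, and vectors $a_{vu}$ for both orientations of the remaining edges, such that*
$$\Pi c_{vu}-a_{vu}\in U_v,\qquad\|a_{vu}\|^2\le\frac{\beta nq}{m^2},\qquad\sum_{(v,u)}a_{vu}a_{vu}^T\preceq\frac{\beta n}mI.$$

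*Proof.* Let $\omega_1=\omega^{O(1)}$ bound both quantities in Theorem 1, and let $J=\lfloor\log_2n\rfloor+1$. We construct nested subspaces, starting with $\mathcal Y_1=\mathrm{range}(\Pi)$.

Suppose that $\mathcal Y_j$ has dimension $q_j>0$ and orthogonal projection $\Pi_j$. Apply Theorem 1 to $F(v)=\Pi_jA\delta_v\in\mathcal Y_j$. Here $((L+\lambda_2I)F)(v)=\Pi_j\delta_v$, and $\sum_v\|\Pi_j\delta_v\|\le\sqrt{nq_j}$ by Cauchy–Schwarz. We obtain subspaces $U_{v,j}\subseteq\mathcal Y_j$ of dimension at most $\omega_1$ and vectors $r^j_{vu}\in\mathcal Y_j$ with
$$\Pi_jc_{vu}-r^j_{vu}\in U_{v,j},\qquad\sum_{(v,u)}\|r^j_{vu}\|\le\omega_1\sqrt{nq_j}.$$
Set aside each edge that has an orientation with
$$\|r^j_{vu}\|>\tau_j:=8J\omega_1\sqrt{nq_j}/m.$$
There are at most $m/(8J)$ such edges.

Over the remaining edges, the matrix $\sum r^j_{vu}(r^j_{vu})^T$ has trace at most $8J\omega_1^2nq_j/m$. Let $\mathcal Y_{j+1}$ be spanned by its eigenvectors with eigenvalue above $16J\omega_1^2n/m$. Then $q_{j+1}\le q_j/2$, so the construction ends within $J$ stages.

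The projections $\Pi_j-\Pi_{j+1}$ are mutually orthogonal and sum to $\Pi$. Define
$$a^j_{vu}=(\Pi_j-\Pi_{j+1})r^j_{vu},\qquad a_{vu}=\sum_ja^j_{vu},\qquad U_v=\sum_j(\Pi_j-\Pi_{j+1})U_{v,j}.$$
Then $\Pi c_{vu}-a_{vu}\in U_v$ and $\dim U_v\le J\omega_1$. Also,
$$\|a_{vu}\|^2\le\sum_j\tau_j^2\le128J^2\omega_1^2nq/m^2.$$
Finally, for every $z$,
$$\sum_{(v,u)}\langle a_{vu},z\rangle^2\le J\sum_j\sum_{(v,u)}\langle a^j_{vu},z\rangle^2\le\frac{16J^2\omega_1^2n}m\sum_j\|(\Pi_j-\Pi_{j+1})z\|^2.$$
Take $\beta=128J^2\omega_1^2$. ∎

The next lemma is a continuous-time form of the walk in [17].

**Lemma 4.** *Let $\mathcal H\subseteq\mathbb R^p$ be a subspace of dimension at least $p/2$. There is a random $g\in\mathcal H\cap[-1,1]^p$ that, with probability at least $1/2$, has at least $p/4$ coordinates in $\{-1,1\}$. Moreover, $\mathbb E\Phi(g)\le\mathbb E\Phi(\sqrt8\,\Gamma)$ for every convex $\Phi\ge0$, where $\Gamma$ is a standard Gaussian vector.*

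*Proof.* Start at $g_0=0$ and let $dg_t=P_t\,dB_t$. Here $B$ is a Brownian motion, and $P_t$ projects onto the vectors of $\mathcal H$ that vanish wherever $g_t$ equals $\pm1$. The projection changes at most $p$ times, and $g_t$ stays in $\mathcal H\cap[-1,1]^p$. Put $g=g_8$. Then
$$p\ge\mathbb E\|g\|^2=\mathbb E\int_0^8\mathrm{rank}\,P_t\,dt\ge8\cdot\frac p4\cdot\mathbb P(\text{fewer than }p/4\text{ coordinates of }g\text{ are }\pm1).$$
This proves the first claim.

Let $h=\int_0^8(I-P_t)\,d\tilde B_t$ for an independent Brownian motion $\tilde B$. By Lévy's characterization, $g+h$ has the law of $\sqrt8\,\Gamma$. Since $\mathbb E[h\mid B]=0$, Jensen's inequality proves the second claim. ∎

We also use the Gaussian series bound [18, Thm. 4.1.1]. For real $n\times n$ matrices $M_e$,
$$\mathbb E\Big\|\sum_e\Gamma_eM_e\Big\|\le\sqrt{2\nu\log2n},\qquad\nu=\max\Big\{\Big\|\sum_eM_eM_e^T\Big\|,\Big\|\sum_eM_e^TM_e\Big\|\Big\}.\tag{S2}$$

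## Appendix C. Proof of Theorem 2

**One round.** Suppose that $m\ge4\beta n$, and apply Lemma 3 with $\Pi=I$. For $e=\{u,v\}$, write $b_e=\delta_v-\delta_u$. The numbers $W_eb_e^TL^+b_e$, where $L^+$ is the pseudoinverse, sum to $n-1$. Set aside also the at most $m/8$ edges for which this number exceeds $8n/m$. Edges set aside keep their weights. Let $p\ge m/2$ be the number of remaining edges.

For $g\in\mathbb R^p$, define
$$D(g)=\sum_eg_eW_eb_eb_e^T,\qquad M(g)=\sum_{(v,u)}g_{\{u,v\}}\,\delta_va_{vu}^T.$$
Let $\mathcal H$ be the subspace given by
$$\sum_ug_{\{u,v\}}(c_{vu}-a_{vu})=0\qquad\text{for every }v.$$
The equation at $v$ takes values in $U_v$, so $\mathcal H$ has codimension at most $\beta n\le p/2$. Row $v$ of $D(g)A$ is $\sum_ug_{\{u,v\}}c_{vu}^T$. Thus $D(g)A=M(g)$ on $\mathcal H$.

Given $x$, subtract its mean, which changes neither $Lx$ nor $D(g)x$. Put $z=(L+\lambda_2I)x$. For $g\in\mathcal H$,
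$$D(g)x=M(g)z,\qquad\|z\|\le2\|Lx\|.\tag{S3}$$

Draw $g$ from Lemma 4. Convex domination and Lemma 3 give
$$\mathbb E\|M(g)z\|^2\le8\sum_{(v,u)}\langle a_{vu},z\rangle^2\le\frac{8\beta n}m\|z\|^2.\tag{S4}$$
Let $N_1(g)=\|(L^+)^{1/2}D(g)(L^+)^{1/2}\|$. For this series, $\nu\le8n/m$ in (S2). Hence $\mathbb EN_1(g)\le C\sqrt{n\log n/m}$.

Condition on the event that $N_1(g)$ is at most eight times this bound and at least $p/4$ coordinates of $g$ are $\pm1$. By Markov's inequality, this event has probability at least $3/8$. So (S4) remains true with an extra factor of $4$. Replace $g$ by $-g$ if necessary, so that at least $p/8$ coordinates equal $-1$. This changes none of the norms.

Give each remaining edge the weight $(1+g_e)W_e\ge0$. The new graph has at most $15m/16$ edges. Its Laplacian $\tilde L=L+D(g)$ satisfies, for some $s=\omega^{O(1)}\sqrt{n/m}$,
$$(1-s)L\preceq\tilde L\preceq(1+s)L,\qquad\mathbb E\|(\tilde L-L)x\|^2\le s^2\|Lx\|^2\quad\text{for all }x.\tag{S5}$$

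**Iteration.** Put $m_i=(15/16)^im$, and let $i_*$ be the first index with $m_{i_*}\le n\omega^C/\eta^2$. Start with $G_0=G$. For $i<i_*$, leave $G_i$ unchanged if it has at most $m_{i+1}$ edges. Otherwise, apply one round to $G_i$. In both cases $G_{i+1}$ has at most $m_{i+1}$ edges.

As long as $L/2\preceq L_i\preceq3L/2$, the graph $G_i$ is connected and its spectral ratio is at most $3\kappa$. For large $C$, the requirement on the number of edges is then met in every round. Conditionally on the past, (S5) holds for $L_i$ with a deterministic parameter $s_i=\omega^{C_1}\sqrt{n/m_{i+1}}$, where $C_1$ does not depend on $C$.

The $s_i$ increase geometrically, so a sufficiently large $C$ gives $\sum_{i<i_*}s_i\le\eta/2$. It follows that
$$\prod_i(1+s_i)\le1+\eta,\qquad\prod_i(1-s_i)\ge1-\eta.$$
By induction, every $L_i$ satisfies (1), which justifies all the rounds.

Write $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$. Then (S5) gives $\|(L_{i+1}-L_i)x\|_*\le s_i\|L_ix\|_*$. By Minkowski's inequality and induction,
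$$\|(L_{i_*}-L)x\|_*\le\Big(\prod_i(1+s_i)-1\Big)\|Lx\|\le\eta\|Lx\|.$$
This is (3) for $G'=G_{i_*}$. ∎

## Appendix D. Proof of Corollary 1

**Signal.** Both filters fix constants, so we may assume that $x^*$ has mean zero. If $x^*=0$, take $\zeta_0=0$. Otherwise put
$$w(\alpha)=\frac{\alpha Hx^*}{\|Qx^*\|},\qquad\zeta_0=\sup_{\alpha>0}\|Dw(\alpha)\|.$$
Then $\|Lw\|=1$, and (2) gives $\|(H'-H)x^*\|\le\zeta_0\,\mathrm{Bias}(\alpha)$.

Let $s=\log\alpha$ and $h_i=1/(1+\alpha\lambda_i)$. Since $d(\alpha H)/ds=\alpha H^2$,
$$\frac{dw}{ds}=(H-\bar hI)w,\qquad\bar h=\frac{\langle Qx^*,HQx^*\rangle}{\|Qx^*\|^2}\in[h_n,h_2].$$
Hence $\|L\,dw/ds\|\le h_2-h_n$. Moreover, $\int_{\mathbb R}(h_2-h_n)\,ds=\log\kappa$ and $w(0+)=x^*/\|Lx^*\|$. We have
$$\zeta_0\le\|Dw(0+)\|+\int_{\mathbb R}\|D\,dw/ds\|\,ds.$$
Minkowski's inequality and (3) now give $(\mathbb E\zeta_0^2)^{1/2}\le\eta(1+\log\kappa)$.

**Noise.** By (1), $H/(1+\eta)\preceq H'\preceq H/(1-\eta)$. Thus $H'-H=H^{1/2}MH^{1/2}$ for a symmetric $M$ with $\|M\|\le2\eta$. Consequently,
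$$\mathbb E\|(H'-H)\xi\|^2\le\|\Sigma\|\,\mathrm{tr}(MHMH)\le4\eta^2\|\Sigma\|\,\mathrm{tr}\,H^2.$$

Take $\zeta=\max\{\zeta_0,2\eta\}$. Then $(\mathbb E\zeta^2)^{1/2}\le\eta(3+\log\kappa)=\varepsilon$. Adding the signal and noise terms gives (4). The triangle inequality in $L^2$ gives (5). ∎

## Appendix E. Proof of Theorem 3

The matrix $S^{-1/2}WS^{-1/2}$ has squared Frobenius norm at most $\Lambda n/d_{\min}$. So at most $q_0=4\Lambda n/d_{\min}$ of its eigenvalues exceed $1/2$. Hence $x^TLx\ge d_{\min}\|x\|^2/2$ on a subspace of codimension at most $q_0$.

Every reweighted subgraph whose Laplacian lies between $L/2$ and $3L/2$ therefore has three properties:

- Each node has at most $d_{\max}$ neighbors.
- Each weighted degree is at most $2d_{\max}$.
- At most $q_0$ Laplacian eigenvalues lie below $d_{\min}/4$.

We strengthen one round of Appendix C for such a subgraph. Within the round, $L$, $W$ and $m$ refer to that subgraph.

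Let $\Pi$ project onto the eigenvectors with eigenvalue below $d_{\min}/4$. Lemma 3 gives vectors $a^{\rm lo}_{vu}$ with
$$\sum_{(v,u)}a^{\rm lo}_{vu}(a^{\rm lo}_{vu})^T\preceq\frac{\beta n}mI,\qquad\sum_u\|a^{\rm lo}_{vu}\|^2\le d_{\max}\frac{\beta nq_0}{m^2}\le\frac{4\beta\chi n}m.$$
Put $a^{\rm hi}_{vu}=(I-\Pi)c_{vu}$. Summing over one orientation of each edge,
$$\sum_e\frac{a_e^{\rm hi}(a_e^{\rm hi})^T}{W_e}=(I-\Pi)ALA(I-\Pi)\preceq\frac4{d_{\min}}I.$$
In particular, $\sum_e\|a^{\rm hi}_e\|^2/W_e\le4n/d_{\min}$. Also $\sum_eW_e\le nd_{\max}$. Set aside the edges with
$$W_e>\frac{8nd_{\max}}m\qquad\text{or}\qquad\frac{\|a_e^{\rm hi}\|^2}{W_e}>\frac{32n}{d_{\min}m}.$$
There are at most $m/4$ of them. On the remaining edges,
$$\sum_{(v,u)}a^{\rm hi}_{vu}(a^{\rm hi}_{vu})^T\preceq\frac{64\chi n}mI,\qquad\sum_u\|a^{\rm hi}_{vu}\|^2\le\frac{64\chi n}m.$$
Counting also the edges set aside in Lemma 3 and those with $W_eb_e^TL^+b_e>8n/m$, at least $m/2$ edges remain.

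Run the round with $a=a^{\rm lo}+a^{\rm hi}$, for which $c_{vu}-a_{vu}\in U_v$. Split $M(g)$ into the terms with $v<u$ and those with $v>u$. For each part, the bounds above give $\nu=O(\beta\chi n/m)$ in (S2). Therefore
$$\mathbb E\|M(g)\|\le C\sqrt{\beta\chi n\log n/m}.$$
Add to the conditioning event the requirement that $\|M(g)\|$ be at most eight times this bound. The event still has probability at least $1/4$. Fix any outcome in it.

By (S3), both parts of (S5) now hold without expectation, with $s=\omega^{O(1)}\sqrt{\chi n/m}$. Iterate as before, with $\eta=\varepsilon/2$ and target size $\chi n\omega^C/\eta^2$. In terms of the original graph, this gives $\|Dx\|\le\eta\|Lx\|$ for all $x$.

Identity (2) now implies $\|(H'-H)z\|\le\eta\|Qz\|$ for all $z$. Also, $\|Dz\|\le\frac\eta{1-\eta}\|L'z\|\le\varepsilon\|L'z\|$, so
$$\|\alpha H'D\|=\|\alpha DH'\|\le\varepsilon\|Q'\|\le\varepsilon.$$
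A second use of (2) gives $\|(H'-H)z\|\le\varepsilon\|Hz\|$. Apply the first bound to $x^*$ and the second to the columns of $\Sigma^{1/2}$. This proves the statements on bias, variance and MSE. ∎

## Appendix F. Proof of Corollary 2

For (a), averaging replaces $\sigma^2$ by $\sigma^2/T$, and (5) holds for all noise levels at once.

For (b), apply (5) with $\sigma=0$ and use $\|Qx^*\|\le\alpha\bar\lambda\|x^*\|$.

For (c), let $X=(\mathbb E\,x^*x^{*T})^{1/2}$. The averaged squared bias is $\|QX\|_F^2$. Summing (3) over columns shows that it holds for matrices in the Frobenius norm. Appendix D therefore applies with $X$ in place of $x^*$, and gives a variable $\zeta$ with $\mathbb E\zeta^2\le\varepsilon^2$. Some realization has $\zeta\le\varepsilon$. ∎

## Appendix G. Proof of Theorem 4

In the definition of accuracy, take $\sigma=0$, divide by $\alpha^2$ and let $\alpha\to0$. Fatou's lemma gives
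$$\mathbb E\big(\|L'x\|-\|Lx\|\big)^2\le\varepsilon^2\|Lx\|^2.\tag{S6}$$
For $\varepsilon=1/2$, it follows that
$$\mathbb E\|L'x\|^2\le\tfrac94\|Lx\|^2.\tag{S7}$$
Adding real and imaginary parts extends (S7) to complex $x$.

Parts (a) and (b) use a ring of $\ell$ groups of $d$ nodes, with consecutive groups completely joined. This graph is $2d$-regular, with $n=\ell d$ and $m=nd$. Put $\theta=2\pi/\ell$ and $\psi=2-2\cos\theta\le40/\ell^2$. The function equal to $e^{\mathrm i\theta j}$ on group $j$ has eigenvalue $d\psi$. Functions summing to zero on every group have eigenvalue $2d$.

**(a)** Take $d=\ell\ge4$ even, $\sigma=1/\ell$, and $x^*=\cos\theta j$ on group $j$. At $\alpha=\ell^{-1/2}$,
$$\mathrm{MSE}(\alpha)\le(\alpha d\psi)^2n+\sigma^2\Big(\ell+\frac n{(2\alpha d)^2}\Big)=O(1/\ell).$$
In $G'$, give weight $1+(-1)^j\eta$ to the edges between groups $j$ and $j+1$. Then (1) holds and $\|L'\|\le4d$. On group $j$,
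$$L'x^*=d\psi\cos\theta j+2d\eta(-1)^j\sin\theta\,\sin\theta j.$$
The two terms are orthogonal as vectors, and $\sin\theta\ge4/\ell$. Hence $\|L'x^*\|^2\ge32d^2\eta^2$.

If $\alpha\ge1/(4d)$, then $\mathrm{Bias}'(\alpha)^2\ge\|L'x^*\|^2/(8d)^2\ge\eta^2/2$. If $\alpha\le1/(4d)$, then $\mathrm{Var}'(\alpha)\ge\sigma^2n/4=1/4$. So $\inf_\alpha\mathrm{MSE}'(\alpha)\ge\eta^2/4$. The claim follows because $\ell=\sqrt n$.

**(b)** Take $d=k^2$ and $\ell=6k$, so that $m=\Theta(n^{5/3})$. Let $x=e^{\mathrm i\theta j}$ on group $j$. If $\sum_ep_e\le m/2$, then $\sum_e1/p_e\ge2m$ by Cauchy–Schwarz. By independence,
$$\mathbb E\|L'x\|^2=\|Lx\|^2+2\psi\sum_e(1/p_e-1)\ge\Big(1+\frac2{d\psi}\Big)\|Lx\|^2\ge2.8\,\|Lx\|^2.$$
This contradicts (S7).

**(c)** For $r\ge2$, take as nodes the vectors $a\in\mathbb Z_{100}^r$ whose coordinates sum to $0$ or $1$. Join each node of sum $0$ to the $r$ nodes obtained by adding $1$ to one coordinate. This graph is connected and $r$-regular, with $n=2\cdot100^{r-1}$.

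Let $w_j(a)$ be the new weight of the edge at $a$ in direction $j$. Let $\bar w(a)$ and $s(a)$ be the mean and variance of these $r$ numbers. For $j\ne l$, put $\theta=2\pi/100$ and $x(a)=e^{\mathrm i\theta(a_j-a_l)}$. Then
$$Lx=2(1-\cos\theta)x,\qquad|(L'x)(a)|\ge|w_j(a)-w_l(a)|\sin\theta.$$
Apply (S7) and average over $j,l$ to get
$$\frac1n\sum_a\mathbb E\,s(a)\le\frac92\tan^2\frac\pi{100}<0.0045.$$

Next, $\|L\delta_a\|\ge r$ and $\|L'\delta_a\|\le\sqrt2\,r\bar w(a)$. By (S6) and Markov's inequality, $\|L'\delta_a\|\ge\|L\delta_a\|/4$ with probability at least $5/9$. On that event $\bar w(a)^2\ge1/32$, so at most a fraction $32s(a)$ of the edges at $a$ is missing. The expected fraction of edges kept is therefore at least $5/9-32(0.0045)>2/5$. The graph has $nr/2=\Theta(n\log n)$ edges, which proves the claim.

**(d)** Call the $d$ nodes on the small side hubs and the other $N$ nodes leaves. By (S6),
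$$(1-\varepsilon)^2L^2\preceq L'^2\preceq(1+\varepsilon)^2L^2.$$
Operator monotonicity of the square root gives $L/2\preceq L'\preceq3L/2$. The same display gives $|x^T(L'^2-L^2)z|\le3\varepsilon\|Lx\|\|Lz\|$ for all $x,z$.

Split the mean-zero vectors into $\mathcal X_1$, those supported on the leaves, and its orthogonal complement $\mathcal X_2$. The matrix $L$ equals $dI$ on $\mathcal X_1$ and has eigenvalues in $[N,7N/6]$ on $\mathcal X_2$. The corresponding blocks of $L'$ satisfy
$$\|L'_{11}\|\le\frac{3d}2\le\frac N4,\qquad L'_{22}\succeq\frac N2I,\qquad\|L'_{11}L'_{12}+L'_{12}L'_{22}\|\le\frac72\varepsilon dN.$$
The last norm is at least $(N/2-N/4)\|L'_{12}\|$. Hence $\|L'_{12}\|\le14\varepsilon d$.

For a hub $v$, let $\bar w_v$ be its mean new weight to the leaves. The centered version of $\delta_v$ lies in $\mathcal X_2$. Projecting $L'\delta_v$ onto $\mathcal X_1$ therefore gives
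$$\sum_{\text{leaves }u}(W'_{uv}-\bar w_v)^2\le196\varepsilon^2d^2.$$
The bounds $L/2\preceq L'\preceq3L/2$ imply that each $\bar w_v$ is at most $3/2$ and that their average is at least $1/2$. So at least $d/5$ hubs have $\bar w_v\ge1/4$. Each such hub misses at most $16\cdot196\,\varepsilon^2d^2\le N/2$ leaves. Thus $G'$ has at least $dN/10$ edges. ∎
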